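# The Value of Counterfactual Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, over $n$ periods, every law in a paradigm is at total-variation distance at least $1-\delta$ from a Bayesian benchmark. Pomatto (2017) shows that a tester who reads the whole announced law can then screen out uninformed forecasters with errors of order $\delta$. His test based only on forecasts along the realized path guarantees errors of order $\sqrt\delta$.

This paper shows that the square root cannot be removed. For $\delta\le 1/4$, the total error of the best finite on-path test is exactly $\sqrt\delta$ in the worst case over such paradigms. If the tester may also read the forecasts along $q$ counterfactual paths, the worst-case error is of order $\delta+\sqrt{\delta/(q+1)}$. It is asymptotic to $\sqrt{\delta\, q^q/(q+1)^{q+1}}$ as $(q+1)\delta\to0$.

The lower bounds hold, as $n\to\infty$, for the paradigm of laws that rule out all but a fraction $\delta$ of the $k^n$ histories of length $n$. They hold however many further periods are observed, and even if the forecaster can send $o(k^n)$ bits before the data are realized and a finite message of any length afterwards.

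## 1 Introduction

A forecaster's model specifies what he would predict after every history. His track record shows only what he predicted after the histories that occurred. Forecasters are usually judged on the track record, because models are proprietary or costly to run. This paper measures what the tester loses by ignoring the rest of the model, and how much of it she must inspect to recover the loss.

The question arises in the theory of testable paradigms of Pomatto (2017, 2021). A paradigm is a set of laws known to contain the true one. The tester wants to accept an expert who knows the true law, and to deny an uninformed forecaster any guarantee of passing. Pomatto shows that she can do so precisely when a Bayesian outside observer's prediction can be made far from every law in the paradigm. If the distance is at least $1-\delta$, she can keep both error probabilities at most $\delta$.

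The test that achieves this first checks that the announced law belongs to the paradigm, and so it uses off-path predictions. Pomatto also constructs *prequential* tests, which use the track record alone. These need a distance above $1-\varepsilon^2/(1+\varepsilon)$ to deliver errors $\varepsilon$ (Pomatto, 2017, Theorems 4 and 10). His results leave open whether the square comes from the particular test, or from the information that the tester has given up.

I show that it comes from the information. Call the sum of the two error probabilities the *total error*, and consider the laws under which at most a fraction $\delta\le1/4$ of the $n$-period histories can occur. A tester who reads the whole law achieves total error $\delta$. Among finite prequential tests, the least total error converges to $\sqrt\delta$ as $n$ grows. For instance, an error of one in ten thousand becomes an error of one in a hundred. A randomized likelihood-ratio test attains $\sqrt\delta$ on every paradigm at distance at least $1-\delta$, so the example is the worst case.

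The main result covers the intermediate cases. Let the tester inspect the model along $q$ counterfactual paths, chosen adaptively after she sees the data. In the same example, her total error is in the limit at least

$$r(\delta,q)=\max\left\{\delta,\sqrt{\kappa_q\,\delta}\right\},\qquad\text{where }\ \kappa_q=\frac{q^q}{(q+1)^{q+1}}\ \text{ and }\ \kappa_0=1. \tag{1}$$

This bound is attained up to a universal constant. In the example, it is attained up to a factor tending to one when $(q+1)\delta$ tends to zero or to infinity. So, for small $\delta$, the first counterfactual path halves the error. Matching the full-information error up to a constant takes on the order of $1/\delta$ paths.

One might hope to replace inspection by communication. The forecaster could announce a deadline, register a summary of his model, or explain afterwards why the outcome supports it. The lower bound allows all of these, provided that the number of bits sent in advance is a vanishing fraction of the number of $n$-period histories. This proviso is sharp, since one bit per history restores the full-information error.

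Additional data are no substitute either. On a suitable testable paradigm, the loss persists after any prescribed increase in the sample size.

### 1.1 Related Literature

Foster and Vohra (1998) and Sandroni (2003) showed that natural tests can be passed without knowledge of the data-generating process. When no paradigm is imposed, Olszewski and Sandroni (2008) and Shmaya (2008) prove that future-independent tests and prequential tests that accept the truth are manipulable. Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct nonmanipulable tests that use off-path predictions and need not end in finite time. Together, these papers show that counterfactual forecasts matter for tests of unbounded duration. The present paper concerns finite tests on paradigms where both kinds of test can succeed, and determines the size of the gap.

Positive results under restrictions on the true law appear in Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), Stewart (2011), and Sandroni and Shmaya (2014). The closest work is Pomatto (2017), from which I take the framework and the minmax argument of Lemma 1. References to its theorems follow the 2017 numbering. I know of no earlier lower bound showing that its quadratic loss is necessary, or of an earlier rate for tests with a limited number of counterfactual paths.

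The tests used in the upper bounds combine three known devices. Randomizing the likelihood-ratio threshold is the randomized Markov inequality of Ramdas and Manole (2023). Comparing the realized history with draws from the announced law is the corrected importance-sampling $p$-value of Harrison (2012). The constant $\kappa_q$ appears in Vovk (2025), who uses it to improve on conformal $p$-values when observations are independent rather than merely exchangeable. The contribution here is to bound the errors of these devices on a paradigm, and to prove matching lower bounds over all finite tests with the same information.

The treatment of advance messages is related to the box problem of Yao (1990), in which one must guess a hidden bit from short notes and a few other bits. The idea of spreading the information in the notes over many random instances is used by Chung, Guo, Liu and Qian (2020), among others.

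## 2 Basic Definitions

Outcomes belong to a set $X$ with $k\ge2$ elements, and $\Omega=X^\infty$ is the set of paths. The first $n$ outcomes of a path $\omega$ form the history $\omega^n$. A history is identified with the set of paths extending it, and $\mathcal F_n$ is the algebra generated by the histories of length $n$.

The set $\Delta(\Omega)$ of laws carries the weak* topology. The law $U$ makes outcomes independent and uniform. Write $\|P-Q\|_n=\max_{E\in\mathcal F_n}|P(E)-Q(E)|$.

The *forecast* $f_P(h)$ of a law $P$ at a history $h$ is the conditional distribution of the next outcome. When $P(h)=0$, it is taken to be uniform.

### 2.1 Tests with Limited Inspection

An *unrestricted test* is a measurable function $T(\omega,P)\in[0,1]$, the probability of accepting the announced law $P$ on the path $\omega$. The next definition limits what the tester can read.

**Definition 1** *A* $(q,L)$-test *consists of a set of at most $2^L$ statements, a finite set of explanations, and a procedure of the following form.*

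1. *At time 0, the forecaster deposits a law $P\in\Delta(\Omega)$, which the tester does not see, and sends a statement $m$.*
2. *A path $\omega$ is realized. The forecaster observes it and sends an explanation.*
3. *The tester reads the forecasts $f_P(h)$ at a finite or infinite sequence of histories $h$. These histories must all lie on $\omega$ and on at most $q$ other paths.*
4. *The tester accepts or rejects.*

*Each choice of the tester is a measurable function of $\omega$, the two messages, the forecasts read so far, and a private random seed.*

The deposit can be thought of as a sealed program that the tester may run on a few scenarios. Statements and explanations are cheap talk, and there is no bound on the number of explanations.

Let $T(\omega,P,m)$ be the probability of acceptance when the forecaster sends the explanation that is best for him. The argument $m$ is omitted when there is only one statement. A test is *prequential* (Dawid, 1984) if $q=0$ and there are no messages.[^1]

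A test is *finite* if for every $P$ and $m$ the function $T(\cdot,P,m)$ is $\mathcal F_n$-measurable for some $n$, which may depend on $P$ and $m$. It has *horizon* $n$ if it depends on $\omega$ and $P$ only through $\omega^n$ and the restriction of $P$ to $\mathcal F_n$.

[^1]: For prequential tests, the lower bounds use only that two laws with the same forecasts along $\omega$ are treated alike at $\omega$. They use this only when every history on $\omega$ has positive probability under both laws. They therefore cover all finite tests that are prequential in the sense of Pomatto (2017, Definition 7), under any convention at null histories.

### 2.2 Errors

A *paradigm* is a nonempty measurable set $\Lambda\subseteq\Delta(\Omega)$. A true expert deposits the true law and sends his best statement. A strategic forecaster chooses a randomization $\zeta$ over pairs $(P,m)$, where $P$ need not belong to $\Lambda$. Define

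$$\alpha(T)=\sup_{P\in\Lambda}\min_m E_P[1-T(\cdot,P,m)],\qquad \beta(T)=\sup_\zeta\inf_{R\in\Lambda}E_{R\otimes\zeta}[T].$$

The first number is the worst-case probability of rejecting a true expert. The second is the probability of passing that an uninformed forecaster can guarantee. The *total error* of $T$ on $\Lambda$ is $\operatorname{err}(T)=\alpha(T)+\beta(T)$. A paradigm is *testable* if it admits finite unrestricted tests with arbitrarily small total error.

### 2.3 Separated Paradigms

Let $\overline{co}(\Lambda)$ be the closed convex hull of $\Lambda$. It consists of the predictions of Bayesian observers whose priors are concentrated on the closure of $\Lambda$.

**Definition 2** *Let $\delta\in(0,1)$. A paradigm $\Lambda$ is* $\delta$-separated in $n$ periods *if there is a* benchmark *$Q\in\overline{co}(\Lambda)$ such that $\|P-Q\|_n\ge1-\delta$ for all $P\in\Lambda$.*

On such a paradigm, Pomatto's test accepts when $P\in\Lambda$ and $P(\omega^n)>Q(\omega^n)$. Each of its errors is at most $\delta$.

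**Example 1** *(Laws that rule out most histories)* For $\delta k^n\ge1$, let $\Gamma_{n,\delta}$ be the set of laws that give positive probability to at most $\delta k^n$ histories of length $n$. This set is closed. It contains all deterministic laws, so its closed convex hull is $\Delta(\Omega)$. It is $\delta$-separated in $n$ periods with benchmark $U$.

The *support test* accepts when $P\in\Gamma_{n,\delta}$ and $P(\omega^n)>0$. It never rejects a true expert. Under $U$, every announcement passes with probability at most $\delta$. By Lemma 1 in the Appendix, its total error is at most $\delta$.

## 3 Prequential Tests

The first result determines the worst-case trade-off between the two errors of a prequential test.

**Theorem 1** *Let $0<\delta\le1/4$ and $\delta/2\le b\le1/4$.*

1. *Let $\Lambda$ be $\delta$-separated in $n$ periods with benchmark $Q$. The prequential test*
$$T(\omega,P)=\min\left\{1,\ b\,\frac{P(\omega^n)}{Q(\omega^n)}\right\}, \tag{2}$$
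*with $0/0=0$, satisfies $\beta(T)\le b$ and $\alpha(T)\le\delta/(4b)$.*
2. *If $T_n$ is a finite prequential test with $\beta(T_n)\le b$ on $\Gamma_{n,\delta}$ for all large $n$, then $\liminf_n\alpha(T_n)\ge\delta/(4b)$.*
3. *The infimum of the total error of finite prequential tests on $\Gamma_{n,\delta}$ converges to $\sqrt\delta$ as $n\to\infty$.*

Fix $\varepsilon<1/4$. Theorem 10 of Pomatto (2017) gives a prequential test with both errors at most $\varepsilon$ when $\delta<\varepsilon^2/(1+\varepsilon)$. By Theorem 1, the condition can be relaxed to $\delta\le4\varepsilon^2$ if the test may randomize. No finite prequential test can relax it further.

The following informal argument explains the lower bound. Suppose the tester's benchmark is $U$. A strategic forecaster picks an event $A$, determined by early outcomes, with $U(A)=a>\delta$, and he announces $U(\cdot|A)$. This law is outside the paradigm, and the support test would reject it.

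However, a law in the paradigm can produce the same forecasts on a fraction $s\approx\delta/a$ of $A$. It does so by becoming deterministic in the last few periods on the rest of $A$. A prequential tester who sees these forecasts cannot tell whether they are typical of the announced law or exceptional. If she accepts them with probability $y$, then roughly

$$\beta\ge ay\qquad\text{and}\qquad\alpha\ge s(1-y). \tag{3}$$

Taking $a=s=\sqrt\delta$ gives $\alpha+\beta\ge\sqrt\delta$. The proof handles an arbitrary benchmark and arbitrary dependence of the verdict on the path.

## 4 Counterfactual Paths

### 4.1 Main Result

The constant in (1) satisfies

$$\kappa_q=\max_{p\in[0,1]}p(1-p)^q,\qquad \frac1{e(q+1)}\le\kappa_q\le\frac1{q+1}. \tag{4}$$

The maximum is attained at $p=1/(q+1)$.

**Theorem 2** *Fix $\delta\in(0,1)$ and an integer $q\ge0$. Let $T_n$ be finite $(q,L_n)$-tests, where $L_n/k^n\to0$. Their total errors on $\Gamma_{n,\delta}$ satisfy*

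$$\liminf_{n\to\infty}\operatorname{err}(T_n)\ge r(\delta,q).$$

*In addition, if $\delta\le\kappa_q$, then every finite $(q,L)$-test on $\Gamma_{n,\delta}$ satisfies*

$$\operatorname{err}(T)\ge\sqrt{\frac{\kappa_q\delta}{2}}-\frac{24}{\delta}\left(\frac{(q+1)(L+1)}{k^{n-1}}\right)^{1/3}. \tag{5}$$

The tests may observe any finite number of periods beyond $n$. By (5), when there are no statements, the loss appears once $n$ exceeds a constant multiple of $\log(2/\delta)$.

A counterfactual path would expose the strategy of Section 3, by showing that its diffuse forecasts are not exceptional. The strategic forecaster therefore cheats less. He divides $A$ into many small cells and draws a random law that, with high probability, belongs to the paradigm. He sends the statement that an expert with this law would send. He then makes the law diffuse on each cell independently with probability $p$, and deposits the result.

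Given $A$, the realized path falls in an altered cell, and the counterfactual paths miss all other altered cells, with probability at least $p(1-p)^q$. The first inequality in (3) becomes $\beta\ge\kappa_q\,ay$, which leads to the bound $\sqrt{\kappa_q\delta}$.

The remaining difficulty is that he must now explain the outcome. He needs an expert to imitate, whose law is diffuse on the realized cell, who would have sent the same statement, and whose forecasts agree with the deposit wherever the tester looks. An entropy argument shows that a statement of $o(k^n)$ bits leaves enough such experts.

### 4.2 Optimal Tests

The lower bound is attained by tests that use no messages and draw their counterfactual paths independently from the deposited law.

**Theorem 3** *Let $\Lambda$ be $\delta$-separated in $n$ periods, and let $q\ge0$. Each of the following bounds is achieved by a $(q,0)$-test with horizon $n$ and no explanations.*

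1. $\operatorname{err}(T)\le22\,r(\delta,q)$.
2. *If $\delta\le\kappa_q/4$, then* $\operatorname{err}(T)\le\left(1+9\,((q+1)\delta)^{1/6}\right)r(\delta,q)$.
3. *If $\Lambda=\Gamma_{n,\delta}$ and $(q+1)\delta\ge1$, then* $\operatorname{err}(T)\le\left(1+4\,((q+1)\delta)^{-1/3}\right)r(\delta,q)$.

The tests have parameters $b,\tau>0$ and $\lambda\ge0$. The tester rejects if $P(\omega^n)=0$. Otherwise she sets $h_0=\omega^n$ and draws histories $h_1,\dots,h_q$ of length $n$ independently from $P$, one outcome at a time. She computes the weights $w_i=Q(h_i)/P(h_i)$ and applies one of two rules.

* **Rule A.** If $w_0\le\tau$, she accepts if and only if $\sum_{i=0}^q w_i1\{w_i\le w_0\}\le b(q+1)$.
* **Rule B.** If $w_0>\tau$, she rejects unless $w_i\le\tau$ for all $i\ge1$. In that case she accepts with probability $\min\{1,\lambda/w_0\}$.

A small weight means that the forecaster beat the benchmark by a wide margin. Rule A is Harrison's test, and it handles such outcomes at little cost. Rule B gives a forecaster with a weaker result a chance to pass when every counterfactual path indicates that the result was exceptional. This event has probability at most $\kappa_q$ under any deposited law, which is why the same constant appears in both bounds.

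## 5 Discussion and Extensions

### 5.1 Sample Size

If the separation parameter of a paradigm decays exponentially with $n$, a square root in the error costs only a doubling of the sample. For general testable paradigms, no bound on the increase in sample size is available.

**Theorem 4** *For every function $F:\mathbb N\to\mathbb N$ there are a closed testable paradigm $\Lambda$, numbers $\delta_j\to0$ and integers $n_j$ such that, for every $j\ge1$:*

1. *An unrestricted test with horizon $n_j$ has total error at most $\delta_j$ on $\Lambda$.*
2. *Every $(j,k^{n_j/2})$-test with horizon $F(n_j)$ has total error at least $\delta_j^{1/2+1/j}$ on $\Lambda$.*

The second conclusion applies in particular to prequential tests.

### 5.2 Deadlines and Disclosure

Theorem 4 of Pomatto (2017) lets the forecaster announce a deadline. A deadline of at most $D_n$ periods is a statement of $\log_2D_n$ bits. Theorem 2 therefore applies to every finite test that uses such a deadline, as long as $\log D_n=o(k^n)$.

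The condition $L_n=o(k^n)$ cannot be weakened to $L_n\le k^n$. With $k^n$ bits, the forecaster can list at most $\delta k^n$ histories, and the tester can accept if one of them occurs. This test reads no forecasts and has total error at most $\delta$ on $\Gamma_{n,\delta}$. For the same reason, the lower bound does not extend to arbitrary tests with unbounded deadlines, since a deadline could encode the list.

The timing of disclosure thus matters. The list reduces the total error from $\sqrt\delta$ to $\delta$ if it is sent before the data. Sent afterwards, it has no value in the limit for $\delta\le1/4$.

### 5.3 Scope

The lower bounds are worst-case results, and particular paradigms can admit better prequential tests. When $q\ge1$ and $(q+1)\delta$ stays bounded away from zero and infinity, the optimal error is determined here only up to a constant factor.

## A Appendix

### A.1 Preliminaries

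**Lemma 1** *For every paradigm $\Lambda$ and every finite test $T$,*

$$\beta(T)=\min_{R\in\overline{co}(\Lambda)}\ \sup_{P,m}E_R[T(\cdot,P,m)].$$

**Proof.** The argument is that of Pomatto (2017). Let $V(R,\zeta)=E_{R\otimes\zeta}[T]$. Each function $T(\cdot,P,m)$ is continuous on $\Omega$. By dominated convergence, $V(\cdot,\zeta)$ is continuous. It is also affine, so its infimum over $\Lambda$ equals its minimum over the compact convex set $\overline{co}(\Lambda)$.

The minmax theorem of Fan (1953) applies to a function on a product of two convex sets that is affine in each argument and continuous in the first, when the first set is compact Hausdorff. It gives $\sup_\zeta\min_RV=\min_R\sup_\zeta V$. For fixed $R$, the supremum can be taken over degenerate strategies. ∎

**Lemma 2** *Every finite test has total error at least $\delta-k^{-n}$ on $\Gamma_{n,\delta}$.*

**Proof.** Let $R$ attain the minimum in Lemma 1. Let $A$ be the union of the $\lfloor\delta k^n\rfloor$ histories of length $n$ that are most likely under $R$. Then $R(A)\ge\lfloor\delta k^n\rfloor k^{-n}>0$, and $P=R(\cdot|A)$ belongs to $\Gamma_{n,\delta}$. If $m$ is the expert's best statement for $P$, then

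$$\beta(T)\ge E_R[T(\cdot,P,m)]\ge R(A)(1-\alpha(T))\ge\delta-k^{-n}-\alpha(T).\qquad∎$$

**Lemma 3** *Let $C$ be a finite set, and let $(\xi_c)_{c\in C}$ be independent Bernoulli variables with mean $s$. Let $\sigma$ be a function of them with at most $2^L$ values. For $c\in S\subseteq C$, let $p_{S,c}=\Pr(\xi_c=1\mid\sigma,\xi_{C\setminus S})$. Then*

$$\sum_{c\in S}E|p_{S,c}-s|\le\sqrt{|S|\,L}.$$

**Proof.** Let $Z=(\sigma,\xi_{C\setminus S})$, and let $I$ denote mutual information in nats. We have

$$2\sum_{c\in S}E(p_{S,c}-s)^2\le\sum_{c\in S}I(\xi_c;Z)\le I(\xi_S;Z)=I(\xi_S;\sigma\mid\xi_{C\setminus S})\le L\ln2.$$

The first step is Pinsker's inequality. The second and third use independence, and the last bounds the entropy of $\sigma$. The result follows from the Cauchy–Schwarz inequality. ∎

### A.2 The Basic Lower Bound

**Proposition 1** *Let $\delta\in(0,1)$, $a,s\in(0,1]$ and $\eta\in(0,a]$ satisfy $as+4\eta\le\delta$. Let $t\ge0$ be an integer with $a\le k^{-t}$. Let $T$ be a $(q,L)$-test, and let $\alpha,\beta\ge0$. Assume that:*

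*(a) $\max_mE_P[T(\cdot,P,m)]\ge1-\alpha$ for every $P\in\Gamma_{n,\delta}$ that is concentrated on a single history of length $t$;*

*(b) there is a law $R$ such that $E_R[T(\cdot,P,m)]\le\beta$ for all laws $P$ and all statements $m$.*

*Then*

$$\alpha+\frac{s}{a\kappa_q}\,\beta\ \ge\ s-3z^{1/3},\qquad\text{where }\ z=\frac{(q+1)(L+1)}{\eta^3k^{n-1}}.$$

**Proof.** The claim is trivial if $z\ge1$, so let $z<1$. Let $\ell$ be the least integer with $k^{-\ell}\le\eta$, and put $M=k^{n-\ell}$. Then $M\ge\eta k^{n-1}$, so

$$\frac{(q+1)(L+1)}{\eta^2M}\le z<1. \tag{6}$$

In particular $M\ge1/\eta\ge1/a\ge k^t$, and hence $n-\ell\ge t$. Call the $M$ histories of length $n-\ell$ *cells*.

*Step 1: A family of laws.* Some history of length $t$ has probability at least $k^{-t}$ under $R$. It contains $Mk^{-t}\ge\lceil aM\rceil$ cells, whose average probability is at least $1/M$. Take the $\lceil aM\rceil$ most likely of them and discard those of probability zero. The resulting set $A$ of cells satisfies

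$$|A|\le aM+1,\qquad R(A):=\sum_{c\in A}R(c)\ge a.$$

For $c\in A$, let $\pi_c=R(c)/R(A)$, and fix a law $D_c$ concentrated on one path in $c$. For $B\subseteq A$, define

$$P_B=\sum_{c\in B}\pi_c\,R(\cdot|c)+\sum_{c\in A\setminus B}\pi_c\,D_c.$$

These laws have the following *locality* property. At a history shorter than $n-\ell$, the forecast of $P_B$ does not depend on $B$. At a history that equals or extends a cell $c$, it depends on $B$ only through whether $c\in B$.

*Step 2: The true expert.* Put $\gamma=1/(\eta M)$ and $C=\{c\in A:\pi_c\le\gamma\}$. Then $|A\setminus C|\le\eta M$. Let $B$ be the random set that contains all of $A\setminus C$, and contains each cell of $C$ independently with probability $s$.

The variable $|B\cap C|$ has mean at most $asM+1\le(as+\eta)M$ and variance at most $M$. By Chebyshev's inequality and (6), we have $|B|\le(as+3\eta)M$ with probability at least $1-z$. In that event, the fraction of histories of length $n$ that have positive probability under $P_B$ is at most

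$$\frac{|B|k^\ell+M}{k^n}=\frac{|B|}M+k^{-\ell}\le as+4\eta\le\delta,$$

so assumption (a) applies to $P_B$.

For every value of $B$, let $\sigma(B)$ be a statement that maximizes $E_{P_B}[T(\cdot,P_B,m)]$. For $c\in B$, define the *honest run* of $(B,c)$ as follows. The deposit is $P_B$, the statement is $\sigma(B)$, and the path $\omega$ is drawn from $R(\cdot|c)$. The explanation is the best one for $(\omega,P_B,\sigma(B))$, with ties broken in a fixed order. The tester's seed is drawn independently.

Let $y(B,c)$ be the probability that this run ends in acceptance. An expert with law $P_B$ is rejected with probability at least $\sum_{c\in B}\pi_c(1-y(B,c))$. Hence

$$E\sum_{c\in B}\pi_c\,(1-y(B,c))\le\alpha+z. \tag{7}$$

In the honest run, let $W$ be the set of cells other than $c$ at which, or at an extension of which, the tester reads a forecast. Each path meets one cell, so $|W|\le q$. For $S\subseteq C$, let $y_S(B,c)$ be the probability that the run ends in acceptance and $W\cap S=\emptyset$.

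*Step 3: The strategic forecaster.* Let $B'$ be independent of $B$ and contain each cell of $A$ independently with probability $1/(q+1)$. The forecaster deposits $P_{B\cup B'}$ and states $\sigma(B)$. For $c\in A$, define

$$g(B,c)=\frac1{\kappa_q}\,E_{B'}\,E_{R(\cdot|c)}\big[T(\cdot,P_{B\cup B'},\sigma(B))\big].$$

Since $R(c)\ge a\pi_c$, assumption (b) gives

$$E\sum_{c\in A}\pi_c\,g(B,c)\le\frac{\beta}{a\kappa_q}. \tag{8}$$

Now fix two possible values $B$ and $\tilde B$ of the random set, a cell $c\in\tilde B$, and a set $S\subseteq C$. Suppose that $\sigma(\tilde B)=\sigma(B)$ and that $B$ and $\tilde B$ agree outside $S$. I claim that

$$g(B,c)\ge y_S(\tilde B,c). \tag{9}$$

To see this, let the forecaster send, on each path $\omega\in c$, the explanation used in the honest run of $(\tilde B,c)$. Fix a path and a seed for which that run ends in acceptance with $W\cap S=\emptyset$. This fixes $W$, independently of $B'$. By (4), the event that $c\in B'$ and $B'\cap W=\emptyset$ has probability at least $\kappa_q$.

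In that event, $B\cup B'$ and $\tilde B$ agree on $W\cup\{c\}$. The tester receives the same messages as in the honest run. By locality and induction on her readings, she chooses the same histories and sees the same forecasts. She therefore accepts. Integrating over the path and the seed proves (9), since the best explanation does at least as well.

*Step 4: The statement.* If $c\in A\setminus C$, then $c\in B$ always. Taking $\tilde B=B$ and $S=\emptyset$ in (9) gives

$$g(B,c)\ge y(B,c). \tag{10}$$

Next let $c\in S\subseteq C$, and let $p_{S,c}$ be the probability that $c\in B$ conditional on $Z=(\sigma(B),B\setminus S)$. Let $\psi(Z)\in[0,1]$ be the largest value of $y_S(\tilde B,c)$ over the possible sets $\tilde B$ that contain $c$ and have the given value of $Z$. Set $\psi(Z)=0$ if there is no such set. By (9), $g(B,c)\ge\psi(Z)$. Therefore

$$E\big[1\{c\in B\}\,y_S(B,c)\mid Z\big]\le p_{S,c}\,\psi(Z)\le s\,\psi(Z)+|p_{S,c}-s|,$$

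and taking expectations gives

$$s\,E[g(B,c)]\ge E\big[1\{c\in B\}\,y_S(B,c)\big]-E|p_{S,c}-s|. \tag{11}$$

We now average (11) over random choices of $c$ and $S$. Let $N\ge1$, and draw $c_1,\dots,c_N$ from $\pi$, independently of each other and of everything else. Put $S=\{c_1,\dots,c_N\}\cap C$, and apply (11) with $c=c_1$ whenever $c_1\in C$. There are two error terms.

First, fix $B$, $c_1$ and an honest run of $(B,c_1)$. The set $W$ does not contain $c_1$, and $W\cap C$ has probability at most $q\gamma$ under $\pi$. So $W$ meets $S$ with probability at most $(N-1)q\gamma$. Replacing $y_S$ by $y$ in (11) costs at most this amount on average.

Second, the probability that $c_1$ belongs to $C$ and equals one of $c_2,\dots,c_N$ is at most $(N-1)\gamma$. The draws are exchangeable, and those that lie in $C$ and are not repeated are distinct elements of $S$. By Lemma 3,

$$E\big[1\{c_1\in C\}\,|p_{S,c_1}-s|\big]\le(N-1)\gamma+\frac1N\,E\sum_{c\in S}|p_{S,c}-s|\le(N-1)\gamma+\sqrt{L/N}.$$

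The two errors add up to at most $(N-1)(q+1)\gamma+\sqrt{L/N}$. Choose

$$N=\left\lceil(L+1)^{1/3}\,((q+1)\gamma)^{-2/3}\right\rceil.$$

Each of the two summands is then at most $((q+1)(L+1)\gamma)^{1/3}$, which is at most $z^{1/3}$ by (6). We obtain

$$s\sum_{c\in C}\pi_c\,E[g(B,c)]\ge\sum_{c\in C}\pi_c\,E\big[1\{c\in B\}\,y(B,c)\big]-2z^{1/3}. \tag{12}$$

*Step 5: Conclusion.* For $c\in C$, we have

$$E[1\{c\in B\}\,y(B,c)]=s-E[1\{c\in B\}(1-y(B,c))].$$

For $c\in A\setminus C$, inequality (10) and $s\le1$ give $s\,E[g(B,c)]\ge s-E[1-y(B,c)]$. Combining these facts with (8), (12) and (7),

$$\frac{s\beta}{a\kappa_q}\ \ge\ s-E\sum_{c\in B}\pi_c(1-y(B,c))-2z^{1/3}\ \ge\ s-\alpha-z-2z^{1/3}.$$

Since $z\le z^{1/3}$, the proof is complete. ∎

### A.3 Proof of Theorem 2

If $\delta>\kappa_q$, then $r(\delta,q)=\delta$ and Lemma 2 gives the result.

Let $\delta\le\kappa_q$ and $0<\eta\le\delta/8$. Put

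$$a=\sqrt{(\delta-4\eta)/\kappa_q},\qquad s=\sqrt{\kappa_q(\delta-4\eta)}. \tag{13}$$

Then $a,s\in(0,1]$, $as+4\eta=\delta$, $s=a\kappa_q$, and $a\ge\sqrt{\delta/2}\ge\eta$. Apply Proposition 1 with $t=0$, $\alpha=\alpha(T)$ and $\beta=\beta(T)$. Assumption (a) holds by definition, and (b) holds by Lemma 1. This gives

$$\operatorname{err}(T)\ge\sqrt{\kappa_q(\delta-4\eta)}-\frac3\eta\left(\frac{(q+1)(L+1)}{k^{n-1}}\right)^{1/3}.$$

The choice $\eta=\delta/8$ yields (5). The first claim follows by letting $n\to\infty$ and then $\eta\to0$. ∎

### A.4 Proofs of Theorems 1 and 3

Fix a benchmark $Q$ and a deposited law $P$. Let $w=Q(h)/P(h)$, where $h$ is a history of length $n$ drawn from $P$. If $P\in\Lambda$, then

$$E[\min\{w,1\}]=\sum_h\min\{P(h),Q(h)\}=1-\|P-Q\|_n\le\delta. \tag{14}$$

For $0<\lambda\le1/4$, we have $(1-\lambda/w)^+\le\min\{w,1\}/(4\lambda)$, where the left side is zero at $w=0$. For $0<w\le1$, this follows from $w/(4\lambda)+\lambda/w\ge1$. For $w>1$, the right side is at least one. So every $P\in\Lambda$ satisfies

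$$E[(1-\lambda/w)^+]\le\frac{\delta}{4\lambda}. \tag{15}$$

**Proof of Theorem 1.** The test (2) is prequential, because $P(\omega^n)$ is the product of the probabilities forecast for the realized outcomes. For every $P$,

$$E_Q[T(\cdot,P)]\le\sum_hbP(h)=b,$$

so $\beta(T)\le b$ by Lemma 1. A true expert is rejected with probability $E[(1-b/w)^+]$, which is at most $\delta/(4b)$ by (15). This proves part 1.

For part 2, let $0<\eta<\delta/4$, $a=2b$ and $s=(\delta-4\eta)/(2b)$. Since $\delta\le2b\le1$, these numbers are admissible in Proposition 1. Take $t=q=L=0$ and $\beta=b$, and use Lemma 1 for assumption (b). We obtain

$$\liminf_n\alpha(T_n)\ge s-\frac s2=\frac{\delta-4\eta}{4b}.$$

Now let $\eta\to0$.

Part 3 follows from part 1 with $b=\sqrt\delta/2$ and from Theorem 2 with $q=0$. ∎

**Proof of Theorem 3.** Put $J=q+1$, and let $T$ be the test of Section 4.2. Let $w_0,\dots,w_q$ be independent copies of $w$.

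*Strategic forecasters.* Fix any law $P$. The test rejects on histories that are null under $P$. By a change of measure, the probability of passing under $Q$ is therefore $E[w_0\phi]$, where $\phi$ is the acceptance probability given the weights.

Let $H_i$ be the event that $\sum_{l=0}^qw_l1\{w_l\le w_i\}\le bJ$. By considering the largest weight among the indices for which $H_i$ occurs, we see that $\sum_iw_i1_{H_i}\le bJ$ always. By symmetry $E[w_01_{H_0}]\le b$, which bounds the contribution of Rule A.

Let $p=\Pr(w>\tau)$. The contribution of Rule B is at most $\lambda p(1-p)^q\le\lambda\kappa_q$. By Lemma 1,

$$\beta(T)\le b+\lambda\kappa_q. \tag{16}$$

*True experts.* Let $P\in\Lambda$. In each case below, the parameters will satisfy

$$E[w1\{w\le\tau\}]\le\delta,\qquad p\le\delta/\tau,\qquad D:=bJ-\tau-\delta J>0.$$

The first two inequalities follow from (14) when $\tau\le1$. They hold for every $\tau$ when $\Lambda=\Gamma_{n,\delta}$ and $Q=U$, because then $E[w]\le\delta$.

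Condition on $w_0=x\le\tau$. The sum $\sum_{i\ge1}w_i1\{w_i\le x\}$ has mean at most $\delta J$ and variance at most $x\delta J$. If Rule A rejects, this sum exceeds its mean by more than $D$. By Chebyshev's inequality, that has conditional probability at most $x\delta J/D^2$. Integrating over $x$,

$$\Pr(\text{Rule A applies and rejects})\le\frac{\delta^2J}{D^2}. \tag{17}$$

Rule B applies with probability $p$. If $0<\lambda\le1/4$, a union bound and (15) also give

$$\Pr(\text{Rule B applies and rejects})\le qp^2+\frac\delta{4\lambda}. \tag{18}$$

*Part 2.* Here $\delta J\le1/4$ by (4), and $r(\delta,q)=\sqrt{\kappa_q\delta}$. Put $v=(\delta^2/J)^{1/3}$, so that $v\ge\delta$. Choose

$$b=4v,\qquad\tau=2vJ=2(\delta J)^{2/3}\le1,\qquad\lambda=\tfrac12\sqrt{\delta/\kappa_q}\le\tfrac14.$$

Then $D\ge vJ$. The bound (17) is at most $\delta^2/(v^2J)=v$, and $qp^2\le J\delta^2/\tau^2=v/4$. Adding (16), (17) and (18) gives

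$$\operatorname{err}(T)\le\sqrt{\kappa_q\delta}+\tfrac{21}4v.$$

By (4), $v=(\delta J)^{1/6}\sqrt{\delta/J}\le(\delta J)^{1/6}\sqrt{e\kappa_q\delta}$. The claim follows because $21\sqrt e/4<9$.

*Part 1.* If $\delta\le\kappa_q/4$, use part 2. Otherwise $1/J\le e\kappa_q<4e\delta$. Choose $b=4\delta$, $\tau=\min\{1,2\delta J\}$ and $\lambda=0$. Then $D\ge\delta J$, so (17) is at most $1/J$. Also $p\le\delta+1/(2J)$. Therefore

$$\operatorname{err}(T)\le5\delta+\frac3{2J}\le(5+6e)\delta\le22\,\delta.$$

*Part 3.* Here $r(\delta,q)=\delta$ by (4). Take $Q=U$ and put $\theta=(\delta J)^{-1/3}\le1$. Choose $b=(1+2\theta)\delta$, $\tau=\theta\delta J$ and $\lambda=0$. Then $D=\theta\delta J$, so the bound (17) equals $1/(\theta^2J)=\theta\delta$. Also $p\le1/(\theta J)\le\theta\delta$. Hence $\operatorname{err}(T)\le(1+4\theta)\delta$. ∎

### A.5 Proof of Theorem 4

Increasing $F$ only strengthens the claim, so assume $F(n)\ge n$. Set $n_0=0$ and $F(0)=0$. Given $n_{j-1}$, choose $\delta_j>0$ so small that

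$$\delta_j\le\kappa_j\,k^{-2n_{j-1}}\qquad\text{and}\qquad\delta_j^{1/j}\le\tfrac12\sqrt{\kappa_j}.$$

Then choose $n_j$ so large that

$$k^{F(n_{j-1})}\le\delta_jk^{n_j}\qquad\text{and}\qquad\frac{24}{\delta_j}\left(\frac{(j+1)(k^{n_j/2}+1)}{k^{n_j-1}}\right)^{1/3}\le\tfrac15\sqrt{\kappa_j\delta_j}.$$

In particular, $n_j>F(n_{j-1})$ and $\delta_j\to0$.

Let $\Lambda=\bigcap_{j\ge1}\Gamma_{n_j,\delta_j}$. This set is closed and contains every deterministic law, so $U\in\overline{co}(\Lambda)$. By Lemma 1, the support test for $\Gamma_{n_j,\delta_j}$ has total error at most $\delta_j$ on $\Lambda$. This proves part 1 and shows that $\Lambda$ is testable.

Let $T$ be a test as in part 2. Consider a law $P\in\Gamma_{n_j,\delta_j}$ concentrated on one history of length $n_{j-1}$. Let $P'$ agree with $P$ for $F(n_j)$ periods and repeat a fixed outcome thereafter. Then $P'\in\Gamma_{n_i,\delta_i}$ for every $i$:

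* If $i<j$, only one history of length $n_i$ has positive probability.
* If $i=j$, the laws $P'$ and $P$ agree on $\mathcal F_{n_j}$.
* If $i>j$, at most $k^{F(n_j)}\le k^{F(n_{i-1})}\le\delta_ik^{n_i}$ histories of length $n_i$ have positive probability.

So $P'\in\Lambda$. Since $T$ has horizon $F(n_j)$, an expert with law $P$ passes with the same probability as an expert with law $P'$. Assumption (a) of Proposition 1 therefore holds with $t=n_{j-1}$ and $\alpha=\alpha(T)$. Assumption (b) holds with $\beta=\beta(T)$ by Lemma 1.

Use the parameters (13) with $\delta=\delta_j$, $q=j$ and $\eta=\delta_j/8$. They satisfy $a=\sqrt{\delta_j/(2\kappa_j)}\le k^{-n_{j-1}}$, as required. Proposition 1, with $n=n_j$, gives

$$\operatorname{err}(T)\ge\left(\frac1{\sqrt2}-\frac15\right)\sqrt{\kappa_j\delta_j}\ \ge\ \tfrac12\sqrt{\kappa_j\delta_j}\ \ge\ \delta_j^{1/2+1/j}.\qquad∎$$
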